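# A SHORT PROOF OF THE HERZOG–SCHMIDT CRITERIA FOR WEAK SEQUENTIAL LOWER SEMI-CONTINUITY OF THE OPTIMAL VALUE FUNCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Herzog and Schmidt gave three conditions on the feasible set map and the objective, each of which makes a supremal value function weakly sequentially lower semi-continuous. All three are treated here by a single estimate, without approximate maximizers, double sequences, or a distinction between finite and infinite values. The statement needs two corrections, both implicit in the original proof: a misprinted inequality is reversed, and a constant feasible set must contain the feasible set at the limit point. The proof is simpler than the original. Its central estimate is known from the topological setting and is not improved upon.

## 1 Introduction

In worst-case optimization, a decision $x$ is judged by the least favorable value of an uncertain parameter $y$. This leads to the problem

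$$\min_{x\in X_{\rm ad}}\ \sup_{y\in Y(x)} f(x,y), \tag{1.1}$$

where $X_{\rm ad}$ and $Y(x)$ are subsets of normed spaces $\mathcal X$ and $\mathcal Y$. In optimal control, $X_{\rm ad}$ is often compact only in the weak sense. The direct method then calls for weak sequential lower semi-continuity of

$$\varphi(x)=\sup_{y\in Y(x)} f(x,y). \tag{1.2}$$

Semi-continuity of value functions is a classical subject, see Berge [1963] and Hogan [1973]. For sequential settings see Lignola and Morgan [1992], and for perturbed data in finite dimensions see Cotrina et al. [2026]. We are concerned with [Herzog and Schmidt, 2011, Theorem 2.5], which gives three sufficient conditions adapted to weak convergence. Its proof, modeled on Hogan's, is written out for the first condition. After setting aside $\varphi(\bar x)=-\infty$, it treats $\varphi(\bar x)=+\infty$ by a maximizing sequence and a doubly indexed approximation, and finite values by an $\varepsilon$-maximizer.

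Shorter arguments are available for two neighboring statements, both formulated for minimization. [Mehlitz and Wachsmuth, 2020, Lemma 3.4] uses weakly convergent sequences and one chain of inequalities, but assumes that the inner problem has a solution. The closest argument is that of [Feinberg and Kasyanov, 2015, Theorem 4(i)], who refer to [Hu and Papageorgiou, 1997, Proposition 3.1, p. 82]. They apply the chain to an arbitrary feasible point and optimize over that point afterwards. Their hypotheses are topological rather than sequential, and their feasible sets are non-empty. Neither statement directly covers the theorem of Herzog and Schmidt, see Remark 2.5.

This note proves all three parts of that theorem together, starting from the definitions, see Theorem 2.3. The idea of taking the supremum last is the one just credited. The resulting proof is simpler than that of Herzog and Schmidt, which is the only proof of the full statement known to us. We have not, however, found an essentially simpler argument than the one Feinberg and Kasyanov use in their setting. We carry it over to the sequential hypotheses and dispense with its non-emptiness assumption and its separate treatment of an infinite value.

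Continuity of $f$ alone is not enough. Take $\mathcal X=\mathcal Y=\mathbb R$ and

$$f(x,y)=x+y,\qquad Y(x)=\begin{cases}\{0\}&\text{if }x\ne0,\\ \{1\}&\text{if }x=0.\end{cases} \tag{1.3}$$

Then $\varphi(x)=x$ for $x\neq 0$ and $\varphi(0)=1$, so $\varphi$ has no minimizer on $[0,1]$.

## 2 Semi-Continuity of the Value Function

Let $\mathcal X$ and $\mathcal Y$ be real normed spaces, $f:\mathcal X\times\mathcal Y\to\mathbb R\cup\{\pm\infty\}$ a function, and $Y:\mathcal X\rightrightarrows\mathcal Y$ a set-valued map, possibly with empty values. Fix a set $X\subset\mathcal X$ and a point $\bar x\in\mathcal X$, which need not lie in $X$. Put

$$\operatorname{Graph}_X Y=\{(x,y):x\in X,\ y\in Y(x)\},\qquad d(y,B)=\inf_{b\in B}\|y-b\|,$$

with the conventions $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The arrows $\rightharpoonup$ and $\to$ denote weak and norm convergence.

Unless stated otherwise, semi-continuity is meant sequentially. Thus an extended real-valued function $g$ on $\mathcal X$ is *weakly lower semi-continuous at $\bar x$ relative to $X$* if

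$$X\ni x_n\rightharpoonup\bar x\quad\Longrightarrow\quad g(\bar x)\le\liminf_{n\to\infty}g(x_n).$$

### 2.1. Conditions on the Set-Valued Map

**Definition 2.1** (see [Herzog and Schmidt, 2011, Section 2.1])**.** *The map $Y$ is **weakly-strongly inner semi-continuous** at $\bar x$ relative to $X$ if*

$$d(y,Y(x_n))\to0\quad\text{whenever } X\ni x_n\rightharpoonup\bar x\text{ and }y\in Y(\bar x).$$

*It is **weakly-weakly inner semi-continuous** at $\bar x$ relative to $X$ if, for all such $\{x_n\}$ and $y$, some sequence $y_n\rightharpoonup y$ satisfies $y_n\in Y(x_n)$ for all large $n$.*

The first condition spells out the inclusion $Y(\bar x)\subset\liminf_n Y(x_n)$. Observe that $d(y,Y(x_n))\to0$ forces $Y(x_n)\neq\emptyset$ for large $n$.

### 2.2. Conditions on the Objective

**Definition 2.2** (see [Herzog and Schmidt, 2011, Definition 2.4] and Remark 2.4 below)**.** *The function $f$ is **weakly-strongly lower semi-continuous** at $(\bar x,y)$ relative to $Z\subset\mathcal X\times\mathcal Y$ if*

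$$f(\bar x,y)\le\liminf_{n\to\infty}f(x_n,y_n) \tag{2.1}$$

*whenever $(x_n,y_n)\in Z$, $x_n\rightharpoonup\bar x$ and $y_n\to y$. Replacing $y_n\to y$ by $y_n\rightharpoonup y$ defines **weak-weak lower semi-continuity**.*

Since finitely many terms do not affect a lower limit, (2.1) also applies to sequences which are defined and lie in $Z$ only for large $n$.

**Theorem 2.3** (Herzog and Schmidt)**.** *Assume one of the following.*

- *(a) The map $Y$ is weakly-strongly inner semi-continuous at $\bar x$ relative to $X$. At each point of $\{\bar x\}\times Y(\bar x)$, the function $f$ is weakly-strongly lower semi-continuous relative to $\operatorname{Graph}_X Y$.*
- *(b) Both requirements in (a) hold with "weakly-weakly" in place of "weakly-strongly".*
- *(c) There is a set $Y_0\supset Y(\bar x)$ such that $Y(x)=Y_0$ for all $x\in X$. For each $y\in Y_0$, the function $f(\cdot,y)$ is weakly lower semi-continuous at $\bar x$ relative to $X$.*

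*Then $\varphi$ is weakly lower semi-continuous at $\bar x$ relative to $X$.*

*Proof.* Let $X\ni x_n\rightharpoonup\bar x$ and $y\in Y(\bar x)$. For large $n$, choose $y_n\in Y(x_n)$ such that

- under (a), $\|y_n-y\|\le d(y,Y(x_n))+1/n$, whence $y_n\to y$;
- under (b), $y_n\rightharpoonup y$;
- under (c), $y_n=y$.

The respective assumption on $f$ and the bound $f(x_n,y_n)\le\varphi(x_n)$ give

$$f(\bar x,y)\le\liminf_{n\to\infty}f(x_n,y_n)\le\liminf_{n\to\infty}\varphi(x_n).$$

The right-hand side does not depend on $y$, so taking the supremum over $y\in Y(\bar x)$ proves the claim. □

Values of $f$ are only compared, never added or subtracted, so infinite values need no separate treatment. If $Y(\bar x)$ is empty, the final supremum is $-\infty$ and the last step remains valid.

**Remark 2.4.** Our formulation differs from the 2011 preprint in two places. In both, it records what the original proof uses, and the literal statement would be false.

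(i) Definition 2.4 of the preprint prints (2.1) in the opposite direction. Take $X=\mathcal X=\mathcal Y=\mathbb R$, $\bar x=0$ and $Y\equiv\{0\}$. Let $f(x,y)$ equal $1$ for $x=0$ and $0$ otherwise. With the printed inequality, (a) and (b) hold, but $\varphi=f(\cdot,0)$ is not lower semi-continuous at $0$.

(ii) Part (c) of the preprint does not mention $Y(\bar x)\subset Y_0$. This inclusion is automatic if $\bar x\in X$, as in the applications of (c) given there. It cannot be omitted in general: example (1.3) with $X=(0,1]$, $\bar x=0$ and $Y_0=\{0\}$ satisfies the rest of (c), and the conclusion fails.

These examples also show that neither the assumption on $f$ nor that on $Y$ can simply be dropped. The proof above invokes each of them once.

**Remark 2.5.** The hypotheses of Theorem 2.3 imply neither attainment in (1.2) nor lower semi-continuity in the weak *topology*. To see this, we use a classical subset of $X=\mathcal X=\ell^2$, namely

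$$A=\{\sqrt{k}\,e_k:k\ge1\},$$

where $e_k$ are the standard unit vectors. Let $g=-1$ on $A$ and $g=0$ elsewhere, and put

$$\mathcal Y=\mathbb R,\qquad Y\equiv(-1,0),\qquad f(x,y)=g(x)+y,\qquad\bar x=0.$$

A weakly null sequence $\{x_n\}$ is bounded, so it visits only finitely many points of $A$. It visits each of them only finitely often, since they are non-zero. Hence $g(x_n)=0$ for large $n$, and (a), (b) and (c) all hold. We have $\varphi=g$, and the supremum is never attained.

On the other hand, every basic weak neighborhood $\{x:|\langle v_i,x\rangle|<\delta,\ i=1,\dots,m\}$ of $0$ meets $A$. Otherwise $\sum_{i=1}^m|\langle v_i,e_k\rangle|^2\ge\delta^2/k$ for every $k$, and summation over $k$ contradicts $v_1,\dots,v_m\in\ell^2$. Thus $\varphi$ is not lower semi-continuous at $0$ in the weak topology. In particular, Theorem 2.3 is not obtained merely by inserting the weak topology into the topological result quoted in Section 1.

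## 3 Application to Worst-Case Robust Problems

The existence results in [Herzog and Schmidt, 2011, Section 3] use the theorem through the following standard consequence.

**Corollary 3.1.** *Let $X_{\rm ad}\subset\mathcal X$ be non-empty and weakly sequentially compact. Suppose that at each $\bar x\in X_{\rm ad}$, one of the conditions of Theorem 2.3 holds with $X=X_{\rm ad}$. Then $\varphi$ attains its infimum over $X_{\rm ad}$, which may be infinite.*

*Proof.* Choose $x_n\in X_{\rm ad}$ with $\varphi(x_n)\to\inf_{X_{\rm ad}}\varphi$ in the extended real line. After passing to a subsequence, $x_n\rightharpoonup\bar x\in X_{\rm ad}$. Theorem 2.3 gives $\varphi(\bar x)\le\inf_{X_{\rm ad}}\varphi$. □
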